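\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ucbvi}{\texttt{UCBVI}}
\newcommand{\term}[1]{\textup{\texttt{(#1)}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}
\allowdisplaybreaks

\title{A Short Analysis of UCBVI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of \citet{drago} for \ucbvi{} with the Bernstein-Freedman bonus. The algorithm, the bonus and the confidence level are unchanged. The proof concentrates logarithms of value functions, which makes optimism immediate and requires no probabilistic tool beyond Ville's inequality. It also lowers the constants of the bound and removes one of its three terms.
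\end{abstract}

\section{Introduction}

In \emph{finite-horizon tabular RL} with $S$ states, $A$ actions and $K$ episodes of length $H$, the minimax regret is $\Omega(\sqrt{HSAT})$, where $T=HK$ \citep{domingues}. \ucbvi{} \citep{azar} attains this rate for large $T$, up to logarithmic factors, and \citet{drago} reduce the constants in its bonus and in its guarantee. Both proofs are long, mainly because optimism and regret are established together: optimism at one stage is deduced from a regret bound for every state of the next stage. Other analyses avoid this loop by redesigning the bonus. \texttt{MVP} \citep{mvp} chooses large constants that make the Bellman update monotone, an approach continued by \citet{settling} and \citet{zamir}. \texttt{EQO} \citep{eqo} drops the empirical variance and proves an approximate form of optimism instead. See \citet{monograph} for a recent account of the area.

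In this work, we prove the main result of \citet[Theorem~2]{drago} for its own bonus and without the loop. The idea is to concentrate the empirical mean of $\ln(t-V^*)$, for constants $t>H$, in place of that of $V^*$. An upper bound on this mean remains true when $V^*$ is replaced by any larger function $V\le H$, even one that depends on the data. Expanding the logarithm \emph{after} the replacement produces the empirical variance of $V$, which is the quantity in the bonus. The same expansion yields every other estimate on the empirical transitions that the proof needs.

\section{Setting}

This section fixes the notation and the learning problem, which is that of \citet{drago}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. For a distribution $p$ and a function $f$ on a finite set, $pf$ is the mean of $f$ under $p$ and $\Var_p(f)$ is its variance. Inequalities between functions are pointwise.

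\paragraph{Markov Decision Processes.}
The environment has state space $\Ss$ of size $S$, action space $\As$ of size $A$, and horizon $H$. The transitions $P(\cdot|x,a)$ are unknown, while the rewards $R(x,a)\in[0,1]$ are known and deterministic. Neither depends on the stage. For a policy $\pi:\Ss\times[H]\to\As$, the value $V^\pi_h(x)$ is the expected reward of stages $h,\dots,H$ from state $x$. The optimal values satisfy $V^*_{H+1}=0$ and:
\[
Q^*_h(x,a)=R(x,a)+P(\cdot|x,a)V^*_{h+1},\qquad V^*_h(x)=\max_aQ^*_h(x,a).
\]

\paragraph{Interaction with the Environment.}
In episode $k\in[K]$, the agent fixes a policy $\pi_k$ and receives an initial state $x_{k,1}$, which may depend on the past. At each stage $h\in[H]$, it plays $a_{k,h}=\pi_k(x_{k,h},h)$ and moves to $x_{k,h+1}\sim P(\cdot|x_{k,h},a_{k,h})$. Its regret is:
\[
\Reg(K)=\sum_{k=1}^K\big(V^*_1(x_{k,1})-V^{\pi_k}_1(x_{k,1})\big).
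\]

\section{\texttt{UCBVI}}

We recall the algorithm of \citet{azar}. Over the episodes preceding episode $k$, let $N_k(x,a)$ count the visits to $(x,a)$, let $N_k(x,a,y)$ count those followed by $y$, and let $N'_{k,h}(y)$ count the visits to $y$ at stage $h$. The empirical model is $\widehat P_k(y|x,a)=N_k(x,a,y)/\max\{N_k(x,a),1\}$. Starting from $Q_{0,h}=H-h+1$ and $V_{k,H+1}=0$, the algorithm computes, for $h=H,\dots,1$:
\begin{align*}
Q_{k,h}(x,a)&=\min\big\{Q_{k-1,h}(x,a),\ R(x,a)+\widehat P_k(\cdot|x,a)V_{k,h+1}+b_{k,h}(x,a)\big\},\\
V_{k,h}(x)&=\max_aQ_{k,h}(x,a).
\end{align*}
The policy $\pi_k$ is greedy with respect to $Q_{k,h}$. The bonus is nonnegative and, as in \citet{drago}, $b_{k,H}=0$. Hence $0\le V_{k,h}\le H$ and $Q_{k,H}=R$.

\section{A Short \texttt{UCBVI} Analysis}

We state two results, numbered as in \citet{drago}. The main one is Theorem~\ref{thm:bf}. Throughout, $\delta\in(0,1)$ and $L=\ln(5HSAT/\delta)$.

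\subsection{Chernoff-Hoeffding}

As a by-product, our lemmas recover the guarantee for the simpler bonus with the same constants. This result plays no role in the proof of the main theorem.

\begin{theorem}[Chernoff-Hoeffding bonus]\label{thm:ch}
For $h<H$, let $b_{k,h}(x,a)=2HL/\sqrt{\max\{N_k(x,a),1\}}$. With probability at least $1-\delta$:
\[
\Reg(K)\le10eHL\sqrt{SAT}+\tfrac83eH^2S^2AL^2.
\]
\end{theorem}

\subsection{Bernstein-Freedman}

\begin{theorem}[Bernstein-Freedman bonus]\label{thm:bf}
For $h<H$, writing $n=N_k(x,a)$ and $q=\widehat P_k(\cdot|x,a)$, let:
\begin{align*}
b_{k,h}(x,a)={}&\underbrace{\sqrt{\frac{4L\Var_q(V_{k,h+1})}{\max\{n,1\}}}}_{\term{A}}
+\underbrace{\frac{7HL}{3\max\{n-1,1\}}}_{\term{B}}\\
&+\underbrace{\sqrt{\frac{4}{\max\{n,1\}}\sum_{y\in\Ss}q(y)\min\Big\{\frac{84^2H^3S^2AL^2}{\max\{N'_{k,h+1}(y),1\}},H^2\Big\}}}_{\term{C}},
\end{align*}
where the variance is read as $0$ if $n=0$. With probability at least $1-\delta$:
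\[
\Reg(K)\le20L\sqrt{HSAT}+1100H^2S^2AL^2.
\]
In particular, the regret is $\widetilde{\mathcal O}(\sqrt{HSAT})$ when $T\ge\Omega(H^3S^3A)$.
\end{theorem}

For the same bonus, Theorem~2 of \citet{drago} gives the bound:
\[
24eL\sqrt{HSAT}+616eH^2S^2AL^2+4e\sqrt{H^2TL}.
\]
Since $20<24e$ and $1100<616e$, Theorem~\ref{thm:bf} implies it for all values of the parameters. The third term disappears, and with it their condition $SA\ge H$. The proof is simpler in three respects:
\begin{itemize}
\item \emph{Optimism comes first and uses only \term{A} and \term{B}.} No bound on $V_{k,h}-V^*_h$ is needed, so there are no per-state regret bounds and no typical episodes. We also need neither the monotonicity of the Bellman update, as for \texttt{MVP}, nor an induction on approximate optimism, as for \texttt{EQO}.
\item \emph{One product martingale controls the empirical model.} It replaces the Bernstein, empirical Bernstein and $\ell_1$ deviation inequalities.
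\item \emph{Variances are summed only in conditional expectation, within one episode.} We pass to the observed trajectories once, for a sum that involves only counters. Thus, we need neither Freedman's inequality nor the recursion over higher moments of \citet{mvp}.
\end{itemize}

Several ingredients come from earlier work. Obtaining optimism from a monotonicity property is the idea of \citet{mvp}. The product martingale, and its use for empirical Bernstein bounds, belong to the betting approach to concentration \citep{wsr,orabona}; the same logarithmic statistic appears in the bandit index of \citet{honda}. Lemma~\ref{lem:log} is a form of the inequality of \citet{cartwright}, and event $\Ev_2$ below is handled by the method of types \citep{cover}. Splitting $V_{k,h}$ around $V^*_h$ is due to \citet{azar}, and splitting its standard deviation follows \citet{euler}. Separating variances from counters with a fixed parameter follows \citet{eqo}. Versions of Lemma~\ref{lem:tel} are used by \citet{mvp}, \citet{ssp}, \citet{eqo} and \citet{goo}. What we add is the monotone bound~\eqref{eq:low}, whose constants fit inside the existing bonus, and the derivation of the whole theorem from the inequality behind it.

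Appendix~\ref{apx:not} sets the notation, Appendix~\ref{apx:ev} defines the high probability event, and Appendix~\ref{apx:lem} contains four lemmas. Appendices~\ref{apx:ch} and~\ref{apx:bf} prove the two theorems independently of each other.

\section{Conclusions}

Table~\ref{tab} compares the two analyses of the Bernstein-Freedman bonus. Our proof also shows that term \term{C}, which was introduced to secure optimism, is unnecessary. If it is deleted from the bonus, then with probability at least $1-\delta$:
\begin{equation}\label{eq:noC}
\Reg(K)\le20L\sqrt{HSAT}+172HS^2AL^2+4H^2(SA+L),
\end{equation}
as we verify at the end of Appendix~\ref{apx:bf}.

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
\hline
&\citet{drago}&This work\\\hline
Coefficient of $L\sqrt{HSAT}$&$24e\approx65$&$20$\\
Coefficient of $H^2S^2AL^2$&$616e\approx1674$&$1100$\\
Coefficient of $\sqrt{H^2TL}$&$4e\approx11$&$0$\\
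Martingale bounds along trajectories&eight families&one inequality\\
Optimism relies on a regret bound&yes&no\\\hline
\end{tabular}
\caption{The two analyses of \ucbvi{} with the Bernstein-Freedman bonus.}
\label{tab}
\end{table}

\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2017)]{azar} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.
\bibitem[Cartwright and Field(1978)]{cartwright} D.~I. Cartwright and M.~J. Field. A refinement of the arithmetic mean-geometric mean inequality. \emph{Proc. Amer. Math. Soc.}, 71:36--38, 1978.
\bibitem[Chen et~al.(2021)]{ssp} L.~Chen, M.~Jafarnia-Jahromi, R.~Jain, and H.~Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. In \emph{NeurIPS}, 2021.
\bibitem[Chen et~al.(2026)]{monograph} Y.~Chen, Y.~Chi, J.~Fan, G.~Li, Y.~Wei, and Y.~Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.
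\bibitem[Cover and Thomas(2006)]{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem[Domingues et~al.(2021)]{domingues} O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In \emph{ALT}, 2021.
\bibitem[Drago et~al.(2025)]{drago} S.~Drago, M.~Mussi, and A.~M. Metelli. A refined analysis of UCBVI. arXiv:2502.17370, 2025.
\bibitem[Goo and Hong(2026)]{goo} T.~Goo and K.~Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
\bibitem[Honda and Takemura(2010)]{honda} J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \emph{COLT}, 2010.
\bibitem[Lee and Oh(2025)]{eqo} H.~Lee and M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}, 2025.
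\bibitem[Orabona and Jun(2024)]{orabona} F.~Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Trans. Inf. Theory}, 70, 2024.
\bibitem[Ville(1939)]{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem[Waudby-Smith and Ramdas(2024)]{wsr} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}, 86, 2024.
\bibitem[Zamir et~al.(2026)]{zamir} G.~Zamir, V.~Boone, M.~Zurek, and Y.~Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
\bibitem[Zanette and Brunskill(2019)]{euler} A.~Zanette and E.~Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. In \emph{ICML}, 2019.
\bibitem[Zhang et~al.(2021)]{mvp} Z.~Zhang, X.~Ji, and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In \emph{COLT}, 2021.
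\bibitem[Zhang et~al.(2024)]{settling} Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of online reinforcement learning. In \emph{COLT}, 2024.
\end{thebibliography}

\appendix

\section{Notation}\label{apx:not}

If $H=1$, then $Q_{k,1}=R$ and the regret is zero. We therefore assume $H\ge2$, so that:
\begin{equation}\label{eq:L}
L\ge\ln(10T)\ge2+\ln T\ge1+\sum_{i=1}^T\frac1i.
\end{equation}
When a triple $(k,x,a)$ is fixed, we abbreviate:
\[
n=N_k(x,a),\qquad p=P(\cdot|x,a),\qquad q=\widehat P_k(\cdot|x,a),\qquad\eps=L/n.
\]
A positive number divided by zero is $+\infty$. Along the trajectory, we write $n_{k,h}=N_k(x_{k,h},a_{k,h})$ and $p_{k,h}=P(\cdot|x_{k,h},a_{k,h})$. We set $D_{k,h}=V_{k,h}-V^*_h$, and $\E_k$ denotes expectation given the history up to and including $x_{k,1}$.

An episode has $H$ steps, so the $i$-th visit to a state-action pair has $n_{k,h}\ge i-H$. Treating the first $H$ visits to each pair separately, we get, for every nonincreasing $\varphi\ge0$:
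\begin{equation}\label{eq:count}
\sum_{k,h}\min\{H,\varphi(n_{k,h})\}\le H^2SA+\sum_{x,a}\sum_{i=1}^{N_{K+1}(x,a)}\varphi(i).
\end{equation}

\section{High Probability Events}\label{apx:ev}

We use the inequality of \citet{ville}: a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\sup_iM_i\ge u)\le1/u$ for every $u>0$.

Let $\mathcal W$ consist of the functions $jH+V^*_h$ and $jH+H-V^*_h$, for $j\in[T]$ and $h\in[H]$. Let $Z_k\in[0,H^2]$ be random variables such that $Z_k$ is determined by the first $k$ episodes; each theorem uses one such sequence. Define $\Ev=\Ev_1\cap\Ev_2\cap\Ev_3$, where:
\begin{align*}
\Ev_1&=\{q\ln W\le\ln(pW)+\eps\ \text{ for all $W\in\mathcal W$ and all $(k,x,a)$ with $n\ge1$}\},\\
\Ev_2&=\{q\ln W\le\ln(pW)+S\eps\ \text{ for all $W:\Ss\to(0,\infty)$ and all $(k,x,a)$ with $n\ge1$}\},\\
\Ev_3&=\Big\{\textstyle\sum_{k=1}^K\E_kZ_k\le2\sum_{k=1}^KZ_k+2H^2L\Big\}.
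\end{align*}

\begin{lemma}\label{lem:ev}
$\Pr(\Ev)\ge1-\delta$.
\end{lemma}

\begin{proof}
Fix $(x,a)$. We may draw the next states of its successive visits in advance, as i.i.d.\ samples $Y_1,Y_2,\dots$ from $p$. Let $q_i$ be the empirical distribution of the first $i$ samples. For a fixed $W>0$, the product:
\[
M_i^W=\prod_{l=1}^i\frac{W(Y_l)}{pW}=\exp\big(i\,[q_i\ln W-\ln(pW)]\big)
\]
is a nonnegative martingale. A violation of $\Ev_1$ at $(x,a,W)$ forces $M_i^W>e^L$ for some $i$, which has probability at most $e^{-L}$.

For $\Ev_2$, fix also $i\in[T]$. The distribution $q_i$ takes at most $(i+1)^{S-1}\le e^{(S-1)L}$ values. Call a value $r$ \emph{bad} if $r\ln W>\ln(pW)+SL/i$ for some $W>0$, and fix one such function $W_r$. If $q_i=r$, then $M_i^{W_r}>e^{SL}$, which has probability at most $e^{-SL}$. Thus, $q_i$ is bad with probability at most $e^{-L}$.

For $\Ev_3$, let $z_k=Z_k/H^2$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E_ke^{-z_k}\le e^{-\E_kz_k/2}$. So $\exp\sum_{l\le k}(\E_lz_l/2-z_l)$ is a supermartingale, and $\Ev_3$ fails with probability at most $e^{-L}$.

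The total failure probability is at most $(2HT\cdot SA+T\cdot SA+1)e^{-L}\le\delta$.
\end{proof}

Our bounds for episode $k$ use only the conditions of $\Ev_1\cap\Ev_2$ with episode index at most $k$. These are decided before the episode starts. The bounds therefore hold for every possible trajectory of that episode, and we may apply $\E_k$ to them.

\section{Technical Lemmas}\label{apx:lem}

\begin{lemma}[From logarithms to variances]\label{lem:log}
Let $q$ be a distribution on $\Ss$, let $f:\Ss\to[0,H]$, and let $j\ge1$ and $m,\eta\ge0$ be real. If $q\ln(jH+f)\le\ln(jH+m)+\eta$, then:
\[
qf-m\le\Phi_j(f,\eta):=\frac{\Var_q(f)}{2jH}+(j+1)H\eta.
\]
\end{lemma}

\begin{proof}
Let $\mu=jH+qf$. For every $w\ge jH$:
\[
0\le\frac{w-\mu}{\mu}-\ln\frac w\mu=\int_\mu^w\frac{u-\mu}{u\mu}\,du\le\frac{(w-\mu)^2}{2jH\mu}.
\]
Average the upper bound at $w=jH+f$ under $q$, and use the lower bound at $w=jH+m$:
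\[
-\frac{\Var_q(f)}{2jH\mu}\le q\ln\frac{jH+f}{\mu}\le\ln\frac{jH+m}{\mu}+\eta\le\frac{m-qf}{\mu}+\eta.
\]
Multiply by $\mu$ and use $\mu\le(j+1)H$.
\end{proof}

\begin{lemma}[Deviations of the empirical model]\label{lem:dev}
Assume $\Ev_1\cap\Ev_2$. Fix $(k,x,a)$ with $n\ge1$, a stage $h\in[H]$, and any functions with $V^*_h\le V\le H$ and $0\le f\le H$. Then:
\begin{align}
pV^*_h-qV&\le\Phi_j(V,\eps)&&\text{for all }j\in[T],\label{eq:low}\\
(q-p)V^*_h&\le\Phi_j(V^*_h,\eps)&&\text{for all }j\in[T],\label{eq:up}\\
(q-p)f&\le\Phi_j(f,S\eps)&&\text{for all real }j\ge1.\label{eq:all}
\end{align}
Moreover:
\begin{gather}
qf\le2pf+4HS\eps,\qquad\Var_q(f)\le2\Var_p(f)+4H^2S\eps,\label{eq:two}\\
\min_{j\in[T]}\Phi_j(f,\eps)\le\sqrt{2\eps\Var_q(f)}+2H\eps.\label{eq:min}
\end{gather}
\end{lemma}

\begin{proof}
Since the logarithm is increasing, $\Ev_1$ gives:
\[
q\ln(jH+H-V)\le q\ln(jH+H-V^*_h)\le\ln(jH+H-pV^*_h)+\eps.
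\]
Lemma~\ref{lem:log}, applied to $H-V$ with $m=H-pV^*_h$, yields~\eqref{eq:low}. The same lemma yields~\eqref{eq:up} from $\Ev_1$ with $W=jH+V^*_h$, and~\eqref{eq:all} from $\Ev_2$ with $W=jH+f$.

The first bound in~\eqref{eq:two} follows from~\eqref{eq:all} with $j=1$, because $\Var_q(f)\le H\,qf$. The second follows by applying the first to $(f-pf)^2/H$, because $\Var_q(f)\le q\big((f-pf)^2\big)$.

For~\eqref{eq:min}, let $r=H^{-1}\sqrt{\Var_q(f)/(2\eps)}\le\sqrt{n/(2L)}<T$, and take the integer $j\in(r,r+1]$.
\end{proof}

\begin{lemma}[Optimism]\label{lem:opt}
Assume $\Ev_1\cap\Ev_2$. Suppose that, for all $(k,x,a)$ and $h<H$:
\[
b_{k,h}(x,a)\ge\min\Big\{H,\ \sqrt{2\eps\Var_q(V_{k,h+1})}+2H\eps\Big\},
\]
where the minimum is $H$ if $n=0$. Then $V_{k,h}\ge V^*_h$ for all $k$ and $h$.
\end{lemma}

\begin{proof}
We show $Q_{k,h}\ge Q^*_h$ by induction, forward in $k$ and backward in $h$. The claim is clear for $k=0$ and for $h=H$. Otherwise, $Q_{k-1,h}\ge Q^*_h$ and $V_{k,h+1}\ge V^*_{h+1}$ by induction, so it suffices to check that $pV^*_{h+1}-qV_{k,h+1}\le b_{k,h}(x,a)$. This is trivial if the bonus is at least $H$, and follows from~\eqref{eq:low} and~\eqref{eq:min} if it is not.
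\end{proof}

\begin{lemma}[Telescoping]\label{lem:tel}
Let $f_1,\dots,f_H:\Ss\to[0,H]$ be determined before episode $k$, let $f_{H+1}=0$, and let $d_h=f_h(x_{k,h})-p_{k,h}f_{h+1}$. Then:
\[
\E_k\sum_{h=1}^Hd_h=f_1(x_{k,1}),\qquad\E_k\sum_{h=1}^H\Var_{p_{k,h}}(f_{h+1})\le2H\,\E_k\sum_{h=1}^H(d_h)_+.
\]
\end{lemma}

\begin{proof}
The first sum telescopes, as $\E_k[p_{k,h}f_{h+1}]=\E_k[f_{h+1}(x_{k,h+1})]$. For the same reason, $\E_k\sum_hp_{k,h}(f_{h+1}^2)\le\E_k\sum_hf_h(x_{k,h})^2$. It remains to note that $f_h(x_{k,h})^2-(p_{k,h}f_{h+1})^2\le2H(d_h)_+$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ch}}\label{apx:ch}

Let $\varphi(n)=5HL/(2\sqrt n)+H^2SL/n$, and work on $\Ev$ with $Z_k=\sum_{h<H}\min\{H,\varphi(n_{k,h})\}$. Since $\Reg(K)\le T$, we may assume $T>(10e)^2$, and hence $L>8$.

Fix $(k,x,a)$ and $h<H$, and write $b=b_{k,h}(x,a)$. If $b<H$, then $\sqrt n>2L$. Every $f:\Ss\to[0,H]$ has variance at most $H^2/4$, so in this case:
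\[
\sqrt{2\eps\Var_q(f)}+2H\eps\le\frac H{\sqrt n}\big(\sqrt{L/2}+1\big)\le\frac b4.
\]
Thus, Lemma~\ref{lem:opt} applies, and $G_h=V_{k,h}-V_h^{\pi_k}$ satisfies $0\le D_{k,h}\le G_h\le H$.

Let $\rho=H/(H-1)$ and $a=\pi_k(x,h)$, and suppose $b<H$. Equations~\eqref{eq:up} and~\eqref{eq:min} give $(q-p)V^*_{h+1}\le b/4$. Equation~\eqref{eq:all} with $j=H/2$, together with $\Var_q(f)\le H\,qf$, gives $qD_{k,h+1}\le\rho(pD_{k,h+1}+H^2S\eps)$. Therefore:
\[
G_h(x)\le b+(q-p)V^*_{h+1}+qD_{k,h+1}+p(G_{h+1}-D_{k,h+1})\le\rho\big(pG_{h+1}+\varphi(n)\big).
\]
If instead $b\ge H$, then $\varphi(n)\ge H$. As $G_h\le H$, in both cases $G_h(x)\le\rho(pG_{h+1}+\min\{H,\varphi(n)\})$. Since $G_H=0$ and $\rho^{H-1}\le e$, the regret of episode $k$ is at most $G_1(x_{k,1})\le e\,\E_kZ_k$. By $\Ev_3$, \eqref{eq:L}, \eqref{eq:count} and $\sum_{x,a}\sqrt{N_{K+1}(x,a)}\le\sqrt{SAT}$:
\[
\Reg(K)\le2e\big(5HL\sqrt{SAT}+H^2S^2AL^2+H^2SA+H^2L\big).
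\]
The claim follows from $L>8$, because $2(1+\frac1{64}+\frac18)<\frac83$.\qed

\section{Proof of Theorem~\ref{thm:bf}}\label{apx:bf}

Define:
\begin{gather*}
J=\Big\lceil\frac1L\sqrt{\frac K{SA}}\Big\rceil\in[T],\qquad c=(3J+40S+84HS)HL,\\
g_{k,h}(y)=\min\Big\{\frac{84HSAL}{\max\{N'_{k,h}(y),1\}},\frac12\Big\},\qquad
Z_k=\sum_{h<H}\Big(\min\Big\{H,\frac c{n_{k,h}}\Big\}+2g_{k,h+1}(x_{k,h+1})\Big).
\end{gather*}
Since $0\le Z_k\le(H-1)(H+1)\le H^2$, Lemma~\ref{lem:ev} applies, and we work on $\Ev$. Terms \term{A} and \term{B} already satisfy the hypothesis of Lemma~\ref{lem:opt}, so $0\le D_{k,h}\le H$. We bound the Bellman residual:
\[
\beta_{k,h}=\big(V_{k,h}(x_{k,h})-R(x_{k,h},a_{k,h})-p_{k,h}V_{k,h+1}\big)_+
\]
at one stage, then over one episode, and then over all episodes. Note that $\beta_{k,h}\le H$ and $\beta_{k,H}=0$.

\paragraph{One stage.}
Fix $k$ and $h<H$, take $(x,a)=(x_{k,h},a_{k,h})$, and write $V,V^*,D,g$ for $V_{k,h+1}$, $V^*_{h+1}$, $D_{k,h+1}$, $g_{k,h+1}$. We claim that:
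\begin{equation}\label{eq:stage}
\beta_{k,h}\le\frac{2\Var_p(V^*)}{JH}+\frac{\Var_p(D)}{4H}+\min\Big\{H,\frac cn\Big\}+2pg.
\end{equation}
This is trivial if $c/n\ge H$, so assume $c/n<H$, and in particular $n\ge1$. By the update rule, it suffices to bound $(q-p)V+\term{A}+\term{B}+\term{C}$ by the right-hand side.

Let $(f,j,\eta)$ be either $(V^*,J,\eps)$ or $(D,8,S\eps)$. In both cases $(q-p)f\le\Phi_j(f,\eta)$, by~\eqref{eq:up} and~\eqref{eq:all}, respectively. Also, $2\sqrt{\eps v}\le v/(2jH)+2jH\eta$ for every $v\ge0$. Hence:
\begin{align*}
(q-p)f+2\sqrt{\eps\Var_q(f)}&\le\frac{\Var_q(f)}{jH}+(3j+1)H\eta\\
&\le\frac{2\Var_p(f)}{jH}+\frac{4HS\eps}j+(3j+1)H\eta,
\end{align*}
where the last step is~\eqref{eq:two}. Since $V=V^*+D$ and the standard deviation is subadditive, adding the two cases gives:
\[
(q-p)V+\term{A}\le\frac{2\Var_p(V^*)}{JH}+\frac{\Var_p(D)}{4H}+(3J+31S)H\eps.
\]
Next, $\term{B}\le5H\eps$, because $\max\{n-1,1\}\ge n/2$. Finally, the minimum inside \term{C} is at most $84H^2SL\,g(y)$, so by~\eqref{eq:two}:
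\[
\term{C}\le2\sqrt{84H^2S\eps\cdot qg}\le qg+84H^2S\eps\le2pg+(4S+84HS)H\eps.
\]
The multiples of $H\eps$ in these three bounds add up to at most $c/n$, which proves~\eqref{eq:stage}.

\paragraph{One episode.}
Let $B_k=\E_k\sum_h\beta_{k,h}$. We apply Lemma~\ref{lem:tel} three times, recalling that $V^*_h(x_{k,h})\ge R(x_{k,h},a_{k,h})+p_{k,h}V^*_{h+1}$, with equality when $V^*$ is replaced by $V^{\pi_k}$:
\begin{itemize}
\item for $f_h=V_{k,h}-V_h^{\pi_k}$, we have $d_h\le\beta_{k,h}$, so by optimism the regret of episode $k$ is at most $B_k$;
\item for $f_h=D_{k,h}$, we have $d_h\le\beta_{k,h}$, so $\E_k\sum_h\Var_{p_{k,h}}(D_{k,h+1})\le2HB_k$;
\item for $f_h=V^*_h$, we have $d_h\ge0$, so $\E_k\sum_h\Var_{p_{k,h}}(V^*_{h+1})\le2HV^*_1(x_{k,1})\le2H^2$.
\end{itemize}
Summing~\eqref{eq:stage} over $h<H$ and applying $\E_k$ gives $B_k\le4H/J+B_k/2+\E_kZ_k$, that is:
\begin{equation}\label{eq:episode}
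B_k\le\frac{8H}J+2\,\E_kZ_k.
\end{equation}

\paragraph{All episodes.}
At the successive visits to state $y$ at stage $h$, the counter $N'_{k,h}(y)$ equals $0,1,2,\dots$. By~\eqref{eq:L}, the values of $g_{k,h}(y)$ at these visits add up to at most $84HSAL^2$. There are at most $HS$ pairs $(y,h)$. Using also~\eqref{eq:count} with $\varphi(n)=c/n$, we get:
\[
\sum_kZ_k\le H^2SA+cSAL+168H^2S^2AL^2.
\]
We now sum~\eqref{eq:episode} over $k$, apply $\Ev_3$, and substitute $c$ and then $J$:
\begin{align}
\Reg(K)&\le\frac{8HK}J+4\sum_kZ_k+4H^2L\nonumber\\
&\le\frac{8HK}J+12JHSAL^2+160HS^2AL^2+4H^2(SA+L)+1008H^2S^2AL^2\nonumber\\
&\le20L\sqrt{HSAT}+172HS^2AL^2+4H^2(SA+L)+1008H^2S^2AL^2.\label{eq:final}
\end{align}
Since $H\ge2$ and $L\ge2$, the last three terms total at most $(86+3+1008)H^2S^2AL^2\le1100H^2S^2AL^2$. This proves Theorem~\ref{thm:bf}.\qed

\medskip
If \term{C} is deleted from the bonus, the same proof applies with $g_{k,h}=0$ and $c=(3J+40S)HL$. The last term of~\eqref{eq:final} is then absent, which gives~\eqref{eq:noC}.

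\end{document}
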